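# Forming a Consideration Set without Knowing the Search Technology

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker (DM) divides her time between trying the alternatives in her consideration set and searching for new ones. She knows neither their payoff distributions nor the technology that generates them. We ask what fraction of the payoff of a DM who knows the technology she can guarantee. Time is the only cost, a search takes $s$ periods and brings one alternative, and payoffs are nonnegative and i.i.d. given an alternative's type. Positive payoffs are "new better than used in expectation," and a run of zeros is bad news. Suppose the technology deteriorates by at most a known factor $D\in\{1,2,\dots,\infty\}$. As the effective horizon $T=1/(1-\delta)$ grows, the best guarantee is asymptotic to $1/(e\Gamma)$, uniformly in $D$, where

$$\Gamma=D\left(1-e^{-\Lambda/D}\right)+\frac{s}{s+1},\qquad \Lambda=\frac{\ln T}{\ln\ln T}.$$

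It is a positive constant for stationary technologies and falls to $\ln\ln T/(e\ln T)$ under unrestricted deterioration. A two-stage rule attains it asymptotically: screen a predetermined number of alternatives, then always use the one with the best average record. Against improving technologies, no positive fraction can be guaranteed. If the DM learns each alternative's law on arrival, the limit guarantee is $1/e$ however much the technology deteriorates.

## 1 Introduction

People choose from consideration sets, and they must decide how to build them. Fershtman and Pavan (2020) solve this problem for a Bayesian decision maker (DM). Each alternative has an index, the option to search has one too, and the DM follows the highest index. She therefore builds her consideration set gradually, and the dynamics depend on whether the search technology is stationary, deteriorating, or improving.

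This solution requires the DM to know the law of what search will bring. It also requires that exploring the alternatives she holds teach her nothing about that law. Yet the alternatives outside a consideration set are those about which she is least likely to have reliable beliefs.

Consider a firm that tests sources of customers. Locating a source takes time, and most trials end without a sale. After a few fruitless trials, should the firm persevere or move on? If the good sources are among the first it finds but pay rarely, it should persevere. If they are scattered and pay quickly, it should move on. The firm does not know which case it faces, and a run of zeros is consistent with both.

We study a DM in this position. She observes only realized payoffs, and we evaluate her policy by the worst-case ratio of its expected discounted payoff to that of a DM who knows the technology. Each search takes $s$ periods and brings one alternative, whose type is drawn independently of the others. A trial pays either zero or a positive prize, and there are no costs other than time. We impose two regularity conditions: the expected excess of a prize over any threshold it exceeds is at most the mean prize, and a run of zeros is bad news about an alternative. Both hold for every population of success-or-failure alternatives.

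Our main result determines the best guarantee for a patient DM when the technology deteriorates by at most a factor $D$. It is the quantity $1/(e\Gamma)$ in the abstract. With a stationary technology and one-period searches, it equals $2/(3e)$. For any fixed $D$, it equals $1/[e(D+s/(s+1))]$. With no bound on deterioration, it is asymptotic to $\ln\ln T/(e\ln T)$.

The guarantee is attained asymptotically by a *consider-then-choose* policy. The DM first screens a number of alternatives fixed in advance, giving each a predetermined maximum number of trials. She then stops searching and always uses the alternative with the best average record. Interleaving search with exploitation, which the Bayesian solution calls for, cannot improve the asymptotic guarantee. When $D$ is small, all alternatives are screened to the same depth. When $D$ is unbounded, the depth given to the $m$-th alternative is essentially proportional to $1/m$.

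Two further results locate the source of the loss. If the DM learns each alternative's law on arrival, the limit guarantee is $1/e$ for arbitrary Markov alternatives and arbitrary deterioration. The factor $\Gamma$ thus arises from being ignorant both inside and outside the consideration set. If the technology may improve without restriction, the guarantee is zero at every discount factor.

The paper proceeds as follows. Section 2 treats known alternatives. Section 3 presents the general model and the main results. Section 4 contains extensions, and Section 5 concludes. The remaining proofs are in the Appendix.

### 1.1 Relation to the literature

The model and the classification of technologies come from Fershtman and Pavan (2020). Their analysis is related to branching bandits (Weiss, 1988; Keller and Oldale, 2003) and to Greminger's (2022) model of search and discovery. All of these papers take the technology as known. Two-stage procedures go back to Stigler (1961) and are standard in marketing (Hauser and Wernerfelt, 1990; Roberts and Lattin, 1991). Here their asymptotic optimality is a conclusion.

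The closest work on the criterion is Schlag and Zapechelnyuk (2021). In their model, values are i.i.d. and observed on arrival, and a guarantee must hold after every history. They obtain $1/4$ for unbounded values and describe the ex-ante problem as unsolved. Our Proposition 1 gives its patient limit for unbounded values. Correa et al. (2019) obtain the constant $1/e$ in a related problem with an unknown distribution, a finite horizon, and no recall. In neither paper must the DM experiment to learn what an alternative is worth.

Work on infinitely many arms mostly studies regret with a stationary population (Berry et al., 1997; Wang, Audibert and Munos, 2008; Pilliat, 2025). Kalvit and Zeevi (2021) study regret when optimal arms become harder to find. Our second stage is a version of the greedy rule of Bayati et al. (2020), who also analyze it through the survival probability of a random walk. Bounding the benchmark by revealing an arm's mean at its first nonzero payoff follows Chan and Hu (2018). Logarithmic costs of hedging between breadth and depth appear in Luby, Sinclair and Zuckerman (1993) and Li et al. (2018). We know of no earlier sharp payoff guarantee for experimentation under an unknown deteriorating technology.

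Our representation of payoffs through running minima adapts Weber (1992) and Kleinberg, Waggoner and Weyl (2016), with sample averages in place of Gittins indices. The comparisons with a threshold are in the spirit of prophet inequalities (Samuel-Cahn, 1984).

## 2 Known alternatives and an unknown technology

Throughout, $\delta\in(0,1)$ is the discount factor, $\beta=1-\delta$, and $T=1/\beta$. A policy $\chi$ earns
$$V(\chi,\nu)=\beta\,\mathbb E\sum_{t\ge0}\delta^tu_t$$
under technology $\nu$, where $u_t$ is the period-$t$ payoff. A DM who knows $\nu$ earns $V^*(\nu)=\sup_\chi V(\chi,\nu)$. The best guarantee over a class $\mathcal C$ of technologies is
$$\rho(\delta,\mathcal C)=\sup_\chi\ \inf_{\nu\in\mathcal C:\ 0<V^*(\nu)<\infty}\ \frac{V(\chi,\nu)}{V^*(\nu)} .$$
Policies may randomize and may depend on $\delta$ and $\mathcal C$.

We start with a DM who is ignorant only about what lies outside her consideration set. In each period she explores one alternative, takes an outside option of zero, or searches. A search takes one period, has no direct cost, and brings a finite batch of alternatives. Batches are independent across searches, and their laws are unknown. The alternatives are independent Markov reward processes, each with bounded payoffs, that move only when explored. The DM learns the law of each process on arrival. Batch $0$ is the initial set.

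Let $\kappa_m(v)$ be the number of explorations needed to bring all Gittins indices in batch $m$ to $v$ or below. Put $\varphi_m(v)=\mathbb E\,\delta^{\kappa_m(v)}$. We use a known formula (Whittle, 1980; Fershtman and Pavan, 2020, Theorem 1). For a DM who holds batches $0,\dots,n$ and cannot search, the Gittins policy is optimal and has expected payoff
$$W_n=\int_0^\infty\Big(1-\prod_{m=0}^n\varphi_m(v)\Big)\,dv .$$
We assume $W_1<\infty$. In this section, a technology is *deteriorating* if $\varphi_1\le\varphi_2\le\cdots$. This holds whenever successive batches decrease in the sense of first-order stochastic dominance.

**Proposition 1.** *In this setting, searching $\lfloor T\rfloor$ times and then following the Gittins policy earns at least $\delta^TV^*(\nu)$ under every deteriorating technology. As $\delta\to1$, no policy guarantees more than $1/e+o(1)$, even against stationary technologies that bring one constant-payoff alternative per search. The best guarantee therefore converges to $1/e$.*

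**Proof of the guarantee.** The increments
$$W_n-W_{n-1}=\int(1-\varphi_n)\prod_{m<n}\varphi_m\,dv$$
are nonnegative and nonincreasing, so $W_n$ is nondecreasing and concave.

Let $N^\circ$ be an independent random variable with $\Pr(N^\circ\ge n)=\delta^n$. The payoff of any policy is unchanged if we stop discounting search periods and instead end the problem when search number $N^\circ+1$ begins. Given $N^\circ=n$, the DM can then earn at most $W_n$. Since $\mathbb EN^\circ=T-1$, Jensen's inequality gives $V^*\le\mathbb EW_{N^\circ}\le W_{\lfloor T\rfloor}$. The proposed policy earns $\delta^{\lfloor T\rfloor}W_{\lfloor T\rfloor}$, and $\delta^T\to1/e$. ∎

The upper bound is proved in the Appendix. Its logic is that the DM can never rule out a rare alternative far better than all she has seen. Searching for $xT$ periods finds it with probability proportional to $x$ and discounts its value by $e^{-x}$. The product is at most $1/e$.

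With constant-payoff alternatives and a positive initial option, this is the ex-ante problem of Schlag and Zapechelnyuk (2021). The proposed policy and the benchmark policies in the Appendix never switch after choosing, so the result also holds when choice is irreversible, as in their model.

## 3 Unknown alternatives

### 3.1 General framework

The consideration set is now initially empty. In each period, the DM tries an alternative in the set, works on a search, or stays idle. A search occupies $s\in\{0,1,2,\dots\}$ consecutive periods, pays nothing, and adds one alternative. If $s=0$, she may complete any finite number of searches at the start of a period. Alternatives are numbered in the order in which they are found.

An alternative has a type $\theta=(p,Z)$. Each trial pays zero with probability $1-p$ and otherwise pays a prize drawn from the distribution $Z$ on $(0,\infty)$. Trials are independent given the type. Write $a<\infty$ for the mean prize and $\mu=pa$ for the mean payoff. A type with $p=0$ is a *dud*, and we set its $a$ to zero.

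A technology is a sequence $\nu=(\nu_1,\nu_2,\dots)$. The types $\theta_m$ are independent with laws $\nu_m$, and $\mathbb E_m$ denotes expectation under $\nu_m$. Both the DM and the benchmark observe only realized payoffs. The benchmark also knows $\nu$.

One type is *better* than another if its $p$ is weakly higher and its prize distribution is weakly higher in the sense of first-order stochastic dominance. The dud is the worst type. A *quality function* is a measurable function $f\ge0$ of the type that is nondecreasing in this order and vanishes on duds.

**Condition 1.** For every $m$, $\mathbb E_m\mu<\infty$ and the following hold.

(a) For $\nu_m$-almost every type, a prize $X$ satisfies $\mathbb E[X-x\mid X>x]\le a$ for all $x>0$ with $\Pr(X>x)>0$.

(b) For every quality function $f$ and every $n\ge1$,
$$\mathbb E_m[(1-p)^nf]\le\mathbb E_m[(1-p)^n]\;\mathbb E_mf .$$

Part (a) says that prizes are "new better than used in expectation." It covers constant prizes and all prize distributions with an increasing hazard rate.

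Part (b) says that $n$ initial zeros weakly lower expected quality. By Chebyshev's association inequality, it holds if types are totally ordered or if $Z$ is independent of $p$. In particular, Condition 1 places no restriction on a population of Bernoulli alternatives.

**Definition 1.** For $D\in\{1,2,\dots,\infty\}$, the class $\mathcal C_D$ consists of the technologies satisfying Condition 1 such that, for every quality function $f$ and every $m$,
$$\mathbb E_1f\ \ge\ \mathbb E_mf\ \ge\ \mathbb E_{m+1}f\ \ge\ \mathbb E_1f/D .$$
The last inequality is dropped if $D=\infty$. A technology is *improving* if $\mathbb E_mf$ is nondecreasing in $m$ for every quality function $f$.

Thus $D=1$ corresponds to stationary technologies and $D=\infty$ to unrestricted deterioration.

### 3.2 The best guarantee

**Definition 2.** A *consider-then-choose policy* is specified by a number $N$ and positive integer depths $n_1,\dots,n_N$.

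- *Consideration stage.* For $m=1,\dots,N$, the DM searches and then tries alternative $m$ until it pays a prize or has failed $n_m$ times. If it pays, she shortlists it.
- *Choice stage.* In every later period, she tries the shortlisted alternative with the highest average payoff, counted from its first prize onward. Ties are broken by priorities $\xi_m$, drawn once, independently and uniformly from $[0,1]$. She idles if the shortlist is empty.

Let $L=\ln T$, $\Lambda=L/\ln L$, and
$$\Gamma=D\big(1-e^{-\Lambda/D}\big)+\frac{s}{s+1},$$
where the first term is $\Lambda$ if $D=\infty$.

**Theorem 1.** *Fix $s$. As $\delta\to1$, uniformly in $D\in\{1,2,\dots,\infty\}$:*

*(i) Some consider-then-choose policy earns at least $(1-o(1))V^*(\nu)/(e\Gamma)$ under every $\nu\in\mathcal C_D$.*

*(ii) No policy guarantees a fraction above $(1+o(1))/(e\Gamma)$ on $\mathcal C_D$, even if every type has a constant prize.*

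*Hence $\rho(\delta,\mathcal C_D)\sim1/(e\Gamma)$.*

Two depth profiles deliver part (i). When $\Lambda/D\to\infty$, we use the **flat profile**
$$n_m=n:=(s+1)D,\qquad N=\lfloor T/(s+n)\rfloor. \tag{1}$$
When $\lambda=\Lambda/D$ stays bounded, we use the **power-law profile**. Let $\psi(y)=\lambda e^{\lambda y}/(e^\lambda-1)$, with $\psi=1$ if $\lambda=0$. For a small $\varepsilon>0$, set
$$\bar n_m=\frac{T}{mL}\,\psi\!\Big(\frac{\ln m}{L}\Big),\qquad n_m=\lceil\bar n_m\rceil+\lceil\varepsilon T\rceil\mathbf 1\{m=1\},\qquad N=\lfloor T/L^\varepsilon\rfloor. \tag{2}$$

**Proof of Theorem 1.** There are four steps. Step 1 bounds the payoff of the choice stage from below. Step 2 bounds the benchmark from above in the same terms. Step 3 compares the two for each profile, and Step 4 proves part (ii). The last two steps are in the Appendix.

**Step 1.** Fix a consider-then-choose policy and a technology satisfying Condition 1. Let $I_m$ indicate that $m$ is shortlisted. In that case, let $X_{m1}$ be its first prize and $X_{m2},X_{m3},\dots$ its subsequent payoffs. Write $\bar X_{mk}$ for the average of the first $k$ of these.

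Let $\tau_m\ge1$ be independent auxiliary variables with $\Pr(\tau_m>k)=\delta^k$. Define the *score*
$$S_m=\min_{k\le\tau_m}\bar X_{mk}>0$$
if $I_m=1$, and $S_m=0$ otherwise. Order the *ranks* $Y_m=(S_m,\xi_m)$ lexicographically. Let $W$ be the expected payoff of the choice stage, discounted to the start of that stage.

**Lemma 1.** *(i) $W=\sum_m\mathbb E\big[I_m\mu_m\mathbf 1\{Y_m=\max_iY_i\}\big]$.*

*(ii) Conditional on $\theta_m$ and $I_m=1$, for all $v\ge0$,*
$$\Pr(S_m>v)\ge1-v/\mu_m,\qquad (v-\mu_m)\Pr(S_m\ge v)\le\beta a_m. \tag{3}$$

**Proof.** (i) Consider the rule that ranks alternatives by the running minimum of their averages, with the same priorities. It leaves an alternative only when that minimum has just fallen. Every alternative it is not using therefore has its average equal to its running minimum. So this rule makes the same choices as the choice stage.

Mark each trial independently with probability $\beta$, with the first mark of alternative $m$ falling on its $\tau_m$-th trial of the stage. Then $W$ is the expected payoff of the first marked trial. Running minima never rise, so that trial belongs to the alternative $m$ with the highest rank. Its payoff $X_{m,\tau_m+1}$ has mean $\mu_m$ given all types and ranks.

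(ii) Drop the subscript $m$. For the first inequality, it suffices to treat $0<v<\mu$. Consider a random walk started at zero with i.i.d. increments $X-v$, where $X$ is an unconditioned payoff. Let $\sigma$ be the first time it is positive. A walk with positive finite drift has $\mathbb E\sigma<\infty$, and it is positive at all times $k\ge1$ with probability $1/\mathbb E\sigma$ (the duality principle; Feller, 1971, §XII.2).

By Condition 1(a), the expected position at time $\sigma$ is at most $a$. Wald's identity gives $(\mu-v)\mathbb E\sigma\le a$. The walk thus stays positive with probability at least $(\mu-v)/a$. This event requires the first payoff to be a prize, and conditioning on that divides the probability by $p$. Hence all averages $\bar X_k$ exceed $v$ with probability at least $(\mu-v)/\mu$.

For the second inequality, take $v>\mu$. Let $r$ be the number of $k\ge1$ with $\min_{j\le k}\bar X_j\ge v$. Then $\Pr(S\ge v)=\Pr(\tau\le r)\le\beta\,\mathbb Er$. For every integer $b$, the definition of $r$ and the nonnegativity of payoffs give
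$$X_1+\sum_{k=1}^{\min\{r,b\}}(X_{k+1}-v)\ge0 .$$
The event $\{r\ge k\}$ depends only on $X_1,\dots,X_k$. Taking expectations yields $(v-\mu)\mathbb E\min\{r,b\}\le a$. Let $b\to\infty$. ∎

The first inequality in (3) says that good alternatives are rarely abandoned for much worse ones. The second says that the loss from overrating an alternative is covered by its first prize. Accordingly, define
$$A=\beta\sum_m\mathbb E[I_ma_m],\qquad R(z)=\sum_m\mathbb E[I_m(\mu_m-z)^+],\qquad Q(z)=A+R(z).$$
Here $A$ is the payoff of the consideration stage before discounting.

**Lemma 2.** *Let $z>0$.*

*(i) $W+A\ge zQ(z)/(z+Q(z))$.*

*(ii) If all depths are equal, $\nu\in\mathcal C_D$ with $D\le N$, and $z\le Q(z)$, then $W+\tfrac53A\ge\frac{N}{N+D}\,z$.*

**Proof of (i).** For a rank $y=(v,\xi)$, let $M(y)=\sum_m\mathbb E[I_m\mu_m\mathbf 1\{Y_m>y\}]$. Let $Y^*=(S^*,\xi^*)$ be an independent copy of $\max_iY_i$. The best rank among the rivals of $m$ is independent of $m$ and is stochastically below $Y^*$. Lemma 1 therefore gives
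$$W\ge\mathbb E\,M(Y^*),\qquad M(y)\ge R(v). \tag{4}$$
In particular, $W\ge R(z)\Pr(S^*\le z)$.

When some score exceeds $z$, the highest-ranked alternative has mean at least $z-\sum_m(z-\mu_m)^+\mathbf 1\{S_m>z\}$. By (3), $W\ge z\Pr(S^*>z)-A$. Combining the two bounds,
$$W+A\ \ge\ A+R(z)\Big(1-\frac{W+A}{z}\Big)\ \ge\ Q(z)\Big(1-\frac{W+A}{z}\Big).$$
Rearranging proves (i). ∎

Part (ii) is proved in the Appendix. It suffices for the sharp constant because $5/3<e-1$, and $e-1$ will be the weight of the consideration stage relative to the choice stage.

**Step 2.** Write $g_n(p)=1-(1-p)^n$, and define
$$h_m(n,z)=\mathbb E_m\big[g_n(p)\big(\beta a+(\mu-z)^+\big)\big],\qquad c_m(n)=\sum_{i=0}^{n-1}\mathbb E_m(1-p)^i .$$
Thus $c_m(n)\ge1$ is the expected number of trials used in screening $m$ to depth $n$, and $Q(z)=\sum_{m\le N}h_m(n_m,z)$. The integrand in $h_m$ is a quality function. For $\nu\in\mathcal C_D$, therefore,
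$$h_i(n,z)\ge h_m(n,z)\ \text{ if } i\le m,\qquad h_i(n,z)\ge h_m(n,z)/D\ \text{ for all } i. \tag{5}$$

**Lemma 3.** *Assume Condition 1.*

*(i) For every policy $\chi$, there are numbers $\alpha_{mj}\ge0$ with $\sum_j\alpha_{mj}\le1$ and $\bar c:=\beta\sum_{m,j}\alpha_{mj}(s+c_m(j))\le1$ such that, for all $z\ge0$,*
$$V(\chi,\nu)\le(1-\bar c)z+\sum_{m,j}\alpha_{mj}h_m(j,z).$$

*(ii) For all $m,j,n\ge1$ and $z\ge0$,*
$$h_m(j,z)\le\frac{n-1+c_m(j)}{n}\,h_m(n,z).$$

**Proof.** (i) Run the policy with all payoffs of alternative $m$ replaced by zero. Let $t_{mj}\le\infty$ be the period of its $j$-th trial in this run. These times are independent of the true type and payoffs of $m$. They coincide with the actual trial times up to and including its first prize. Put $d_{mj}=\mathbb E\delta^{t_{mj}}$ and $\alpha_{mj}=d_{mj}-d_{m,j+1}$. Since $d_{mj}$ decreases to zero, $\alpha_{mj}\ge0$ and $\sum_j\alpha_{mj}=d_{m1}\le1$.

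Give period $t$ the weight $\beta\delta^t$. The trials of $m$ through its first prize have expected weight
$$\beta\sum_jd_{mj}\mathbb E_m(1-p)^{j-1}=\beta\sum_j\alpha_{mj}c_m(j).$$
The search for $m$ precedes its first trial and so has expected weight at least $\beta s\,d_{m1}$. Hence $\bar c\le1$, and all remaining trials together have expected weight at most $1-\bar c$.

The first prize of $m$ contributes $\sum_j\alpha_{mj}\mathbb E_m[g_j(p)\beta a]$. Each later trial of $m$ has conditional mean $\mu_m\le z+(\mu_m-z)^+$. If the first prize comes in period $t$, these trials have total weight at most $\delta^t$. Their payoffs in excess of $z$ therefore contribute at most $\sum_j\alpha_{mj}\mathbb E_m[g_j(p)(\mu-z)^+]$. Summing over $m$ proves (i).

(ii) For $p>0$ and $x\in[0,1]$, we claim that $nx\le g_n(p)(n-1+x/p)$. Both sides are affine in $x$, and the inequality is clear at $x=0$. At $x=1$ it follows from $(1-p)^{n-1}(1+(n-1)p)\le1$.

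Take $x=g_j(p)$, so that $x/p=\sum_{i<j}(1-p)^i$. Multiply by $\beta a+(\mu-z)^+$ and take expectations. Applying Condition 1(b) to the quality function $g_n(p)(\beta a+(\mu-z)^+)$ gives (ii). ∎

Taking $n=1$ and $z=0$ in Lemma 3 shows that $V^*\le T\,h_1(1,0)<\infty$ on $\mathcal C_D$.

**Steps 3 and 4.** In the Appendix, we use Lemmas 2 and 3 to evaluate the two profiles. We then construct a chain of technologies, each adding a rare and much better type to its predecessor, on which no policy does better asymptotically.

### 3.3 Breadth and depth of consideration

The following corollaries concern the classes of Definition 1, with $s$ fixed and $\delta\to1$.

**Corollary 1.** *For fixed finite $D$, the best guarantee converges to $1/[e(D+s/(s+1))]$. It is attained in the limit by giving each alternative at most $(s+1)D$ screening trials. For stationary technologies, the limit is $(s+1)/[e(2s+1)]$.*

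Breadth protects against missing an alternative that would pay at once. Depth protects against missing one that pays rarely. Slow search raises the cost of breadth. Deterioration lowers the value of trials spent on late alternatives as a substitute for trials on early ones. Both forces increase the depth in (1).

**Corollary 2.** *Under unrestricted deterioration, the best guarantee is asymptotic to $\ln\ln T/(e\ln T)$, whatever the search time $s$.*

For intuition, suppose the only valuable alternatives are among the first $M$ and need about $T/M$ trials to reveal themselves. The DM does not know $M$. Guessing its order of magnitude succeeds with probability of order $1/L$. Depths $T/(mL)$ do better. For every $M$ in the relevant range, the effort spent on alternatives numbered between $M/L$ and $M$ is useful, and it makes up a fraction $(\ln L)/L$ of the total.

**Corollary 3.** *If $\Lambda/D\to\lambda<\infty$, knowing the bound $D$ multiplies the best guarantee by a factor converging to $\lambda/(1-e^{-\lambda})$, read as one at $\lambda=0$.*

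A bound on deterioration is thus asymptotically worthless once it is much larger than $\ln T/\ln\ln T$.

### 3.4 Improving technologies

In Fershtman and Pavan (2020), stationary and improving technologies are treated together, because under both the DM discards her current alternatives when she searches. Without knowledge of the technology, the two cases are very different.

**Theorem 2.** *For every $\delta$ and $s$, the best guarantee over improving technologies satisfying Condition 1 is zero. This holds even if all types and payoffs are deterministic.*

An improvement may lie arbitrarily far ahead and be large enough to justify the wait. A DM who exploits enough to do well when none is coming reaches distant improvements too late.

## 4 Extensions

**Learning about the technology.** Suppose $\nu$ is itself drawn from a prior on $\mathcal C_D$. Types are then correlated, and exploring one alternative is informative about what search will bring. This is excluded by the assumptions behind the index theorem of Fershtman and Pavan. A Bayesian DM earns at most $\mathbb EV^*(\nu)$, while the payoff of a fixed policy is linear in the prior. The policy of Theorem 1(i) therefore earns at least the same fraction of the Bayesian optimum under every such prior.

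**Slow deterioration.** Fix $\gamma>0$ and restrict $\mathcal C_\infty$ to technologies with $\mathbb E_mf\ge m^{-\gamma}\mathbb E_1f$ for all $m$ and all quality functions $f$. The best guarantee is still asymptotic to $\ln\ln T/(e\ln T)$. To see this, apply Step 4 with $D=\lceil L^2\rceil$ and with $L^4$ replaced by $L^{\max\{4,3/\gamma\}}$. The estimates are unchanged, the technologies constructed there satisfy the restriction, and $\Gamma\sim\Lambda$.

**The role of Condition 1.** The condition limits the benchmark's ability to read payoffs as coded signals. Without part (a), a small prize could announce a rare and enormous one. Without part (b), a run of zeros could do the same. The upper bounds apply to any larger class of technologies, but we do not claim the guarantees when the condition fails.

## 5 Concluding remarks

We have determined how much a patient DM can guarantee when she must build a consideration set without knowing the search technology, assuming that time is the only cost and that Condition 1 holds. Across the whole range from stationarity to unrestricted deterioration, it is asymptotically enough to screen first and choose afterward. Knowledge of how far the technology can deteriorate determines how screening effort is spread over the alternatives.

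The result is asymptotic, and the error terms in the power-law regime vanish slowly. Exact guarantees at a fixed discount factor remain open. So do guarantees with direct search costs and guarantees that must hold after every history.

## A Proofs

**Proof of Lemma 2(ii).** If $R(z)=0$, then $z\le A$ and the claim is immediate. Otherwise, put
$$q=\sum_m\Pr(I_m=1,\ \mu_m>z),\qquad \bar\mu=z+R(z)/q.$$
The hypothesis $z\le Q(z)$ reads
$$z\le\frac{A+q\bar\mu}{1+q}. \tag{6}$$

*A bound at each rank.* For $y=(v,\xi)$, let $G_m(y)=\Pr(Y_m>y)$ and $\ell(y)=\sum_mG_m(y)$. Apply the first inequality in (3) to types with $\mu>v$ and the second to types with $\mu\le v$. This gives
$$M(y)+A\ \ge\ v\ell(y)+\sum_m\mathbb E\big[I_m\,((\mu_m-v)^+)^2/\mu_m\big].$$
Average this inequality, with weight $r\in(0,1]$, and the inequality $M(y)\ge R(v)$, with weight $1-r$. In the sums, keep only the types with $\mu>z$.

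Both $(\mu-v)^+$ and $((\mu-v)^+)^2/\mu$ are convex in $\mu$. With $w=\min\{v/\bar\mu,1\}$, Jensen's inequality gives
$$M(y)+rA\ \ge\ q\bar\mu\Big[rw\frac{\ell(y)}q+r(1-w)^2+(1-r)(1-w)\Big]\ \ge\ q\bar\mu\Big[1-\Delta_r\Big(\frac{\ell(y)}q\Big)\Big], \tag{7}$$
where
$$\Delta_r(x)=\max_{0\le w\le1}\{(1+r-rx)w-rw^2\}.$$
The function $\Delta_r$ is convex and nonincreasing, and $\Delta_r(0)=1$.

*The law of $\ell(Y^*)$.* For a better type, the shortlisting event, the first prize, and all later payoffs can be coupled to be weakly higher. The score is therefore stochastically increasing in the type. Since depths are equal, Definition 1 implies $G_m(y)\le DG_i(y)$ for all $m,i,y$. Hence $G_m(y)\le\ell(y)/k$, where $k=N/D$.

Ranks are atomless, so for each $x\in(0,k)$ there is a $y$ with $\ell(y)=x$. By concavity of $G\mapsto\ln(1-G)$ on $[0,x/k]$,
$$\Pr(\ell(Y^*)\ge x)\ \ge\ \prod_m(1-G_m(y))\ \ge\ (1-x/k)^k .$$
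Thus $\ell(Y^*)$ stochastically dominates $kU$, where $U$ has the Beta$(1,k)$ distribution.

Multiplying $U$ by an independent Gamma$(k+1)$ variable gives a unit exponential variable $\mathcal E$, with $\mathbb E[\mathcal E\mid U]=(k+1)U$. Write $c=k/(k+1)$. Monotonicity, Jensen's inequality, and $\Delta_r(0)=1$ give
$$\mathbb E\Delta_r(\ell(Y^*)/q)\le\mathbb E\Delta_r(c\,\mathcal E/q)\le1-c+c\,\mathbb E\Delta_r(\mathcal E/q).$$
Together with (4) and (7), this yields
$$W+rA\ge c\,q\bar\mu\,\big(1-\mathbb E\Delta_r(\mathcal E/q)\big). \tag{8}$$

*Choice of $r$.* Take $r=\min\{1,\ 5/3-1/(1+q)\}$. We claim that $\mathbb E\Delta_r(\mathcal E/q)\le q/(1+q)$.

If $q\ge1/2$, then $r=1$ and $\Delta_1(x)=((1-x/2)^+)^2\le e^{-x}$. The claim follows from $\mathbb Ee^{-\mathcal E/q}=q/(1+q)$.

If $q<1/2$, then $r\in(2/3,1)$. The density of $\mathcal E/q$ is at most $q$, and $\Delta_r(x)\le((1+r-rx)^+)^2/(4r)$. So
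$$\mathbb E\Delta_r(\mathcal E/q)\le q\,\frac{(1+r)^3}{12r^2}.$$
The function $r+(1+r)^3/(12r^2)$ is convex. It equals $221/144<5/3$ at $r=2/3$ and $5/3$ at $r=1$. Hence $(1+r)^3/(12r^2)\le5/3-r=1/(1+q)$, which proves the claim.

By (8) and (6),
$$W+rA\ge \frac{c\,q\bar\mu}{1+q}\ge cz-\frac A{1+q}.$$
Since $r+1/(1+q)\le5/3$ and $c=N/(N+D)$, the proof is complete. ∎

**Proof of Theorem 1: Step 3.** Every sequence of pairs $(\delta,D)$ with $\delta\to1$ has a subsequence along which either $\Lambda/D\to\infty$ or $\Lambda/D$ is bounded. To prove part (i) uniformly, it suffices to treat these two cases. Fix $\nu\in\mathcal C_D$ with $V^*>0$. None of the error terms below depends on $\nu$.

*Case 1: $\Lambda/D\to\infty$.* Use the flat profile (1). Then $N/D\to\infty$ and
$$\frac{T}{(s+1)N}\sim D+\frac s{s+1}\sim\Gamma .$$

The function $h_N(n,\cdot)$ is continuous and nonincreasing. It is positive at zero, since otherwise (5) would make every alternative a dud. So there is a $\zeta>0$ with $h_N(n,\zeta)=(s+1)\beta\zeta$. Write $H_m=h_m(n,\zeta)$ and $Q=Q(\zeta)=\sum_{m\le N}H_m$. By (5), $H_m/n\le DH_N/n=\beta\zeta$ for every $m$. Lemma 3(ii) then gives
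$$h_m(j,\zeta)-\beta\zeta(s+c_m(j))\ \le\ H_m-H_N+(c_m(j)-1)\Big(\frac{H_m}n-\beta\zeta\Big)\ \le\ H_m-H_N .$$
The sequence $H_m$ is nonincreasing, so Lemma 3(i) implies
$$V^*\ \le\ \zeta+\sum_{m\le N}(H_m-H_N)\ =\ \frac{T}{(s+1)N}\,NH_N+(Q-NH_N)\ \le\ \frac{T}{(s+1)N}\,Q .$$
The last step uses $T\ge(s+1)N$.

Moreover, $Q\le NDH_N=Nn\beta\zeta\le\zeta$. Since $Q(\cdot)$ is nonincreasing, the number $z=Q$ satisfies $z\le Q(z)$. Lemma 2(ii) gives $W+\frac53A\ge(1-o(1))Q$.

The screening of alternative $m$ ends before period $m(s+n)$, and the choice stage begins by period $T$. The expected screening payoff $\mathbb E_m[g_n(p)a]$ is nonincreasing in $m$. By Chebyshev's sum inequality, the policy earns at least
$$\delta^TW+\frac AN\sum_{m=1}^N\delta^{m(s+n)}\ \ge\ \frac{1-o(1)}e\big(W+(e-1)A\big)\ \ge\ \frac{1-o(1)}{e\Gamma}\,V^* .$$

*Case 2: $\lambda=\Lambda/D$ is bounded.* Fix $\varepsilon\in(0,1/5)$ and use the profile (2). In this case $\Gamma$ is of order $\Lambda$. On $[0,1]$, the function $\psi$ is bounded above and away from zero, is uniformly Lipschitz, and integrates to one. It satisfies
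$$\psi(y)+\lambda\int_y^1\psi=\frac{\lambda}{1-e^{-\lambda}}=(1+o(1))\frac\Lambda\Gamma. \tag{9}$$
For $1\le x_1\le x_2\le T$, comparison with an integral gives
$$\beta\sum_{x_1\le i\le x_2}\bar n_i=\int_{\ln x_1/L}^{\ln x_2/L}\psi+O(1/L). \tag{10}$$
In particular, the consideration stage lasts at most $(1+\varepsilon+o(1))T$ periods.

Fix $z\ge0$. Write $H_i=h_i(n_i,z)$ for $i\le N$, and $Q=\sum_{i\le N}H_i$. We claim that, for large $T$ and all $m,j$,
$$h_m(j,z)\ \le\ \frac{\Gamma}{1-3\varepsilon}\,\beta\,(s+c_m(j))\,Q+\varepsilon\Gamma H_m\mathbf 1\{m\le N\}. \tag{11}$$

Put $c=s+c_m(j)\ge1$ and $x=T/c$. Let $e_i=1$ if $i\le m$, and $e_i=1/D$ otherwise. By Lemma 3(ii) and (5),
$$H_i\ge e_i\frac{n_i}{n_i+c}\,h_m(j,z)\qquad(i\le N). \tag{12}$$
Summing over $i$ gives $\beta cQ\ge P\,h_m(j,z)$, where
$$P=\beta\sum_{i\le N}e_i\frac{cn_i}{c+n_i}.$$
So (11) holds whenever $P\ge(1-3\varepsilon)/\Gamma$. There are three possibilities.

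(a) *$x<L^{1-\varepsilon}$.* The term $i=1$ alone gives $P\ge\frac12\min\{\varepsilon,L^{\varepsilon-1}\}$. This exceeds $1/\Gamma$ for large $T$.

(b) *$x\ge L^{1-\varepsilon}$ and $m\ge x/L^\varepsilon$.* For $i\ge x/L^{1-\varepsilon}$ we have $\bar n_i/c=O(L^{-\varepsilon})$, and so $cn_i/(c+n_i)\ge(1-o(1))\bar n_i$.

Let $y=\ln x/L\in[0,1]$. The indices between $x/L^{1-\varepsilon}$ and $x/L^\varepsilon$ are at most $\min\{m,N\}$, so they have $e_i=1$. By (10), they contribute at least $((1-2\varepsilon)\psi(y)-o(1))/\Lambda$ to $P$. The larger indices have $e_i\ge1/D=\lambda/\Lambda$. They contribute at least $(\lambda\int_y^1\psi-o(1))/\Lambda$. By (9), $P\ge(1-3\varepsilon)/\Gamma$ for large $T$.

(c) *$x\ge L^{1-\varepsilon}$ and $m<x/L^\varepsilon$.* Then $m\le N$ and $c/n_m\le L^{1-\varepsilon}/\psi(0)$. Taking $i=m$ in (12) gives $h_m(j,z)\le(1+L^{1-\varepsilon}/\psi(0))H_m$. This is at most $\varepsilon\Gamma H_m$ for large $T$.

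This proves (11). Substituting it into Lemma 3(i),
$$V^*\le z+\Big(\frac1{1-3\varepsilon}+\varepsilon\Big)\Gamma Q(z)\le z+\frac{\Gamma Q(z)}{1-4\varepsilon}.$$
Take $z=\varepsilon V^*$. Then $Q(z)\ge(1-5\varepsilon)V^*/\Gamma$. Since $\Gamma\to\infty$, Lemma 2(i) yields
$$W+A\ \ge\ \frac{V^*}{1/\varepsilon+\Gamma/(1-5\varepsilon)}\ =\ (1-5\varepsilon-o(1))\frac{V^*}\Gamma .$$
The policy earns at least $\delta^{(1+\varepsilon+o(1))T}(W+A)$. As $\varepsilon$ is arbitrary, part (i) follows. ∎

**Proof of Theorem 1: Step 4.** We first establish a bound for chains of technologies.

Take finitely many *families* $j$. Each has a success probability $p_j\in(0,1]$ and a nonincreasing profile $\omega_j(m)\ge0$, with $\eta:=\sum_j\omega_j(1)<1$. For a large integer $K$, list the families $K$ times in cyclic order. Call the entries *levels* $k=1,2,\dots$, and let $j(k)$ be the family of level $k$.

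Level $k$ is a type with success probability $p_{j(k)}$ and a constant prize. Choose distinct prizes so that the mean payoffs $v_k$ satisfy $v_{k-1}\le v_k/K^2$, with $v_0=0$. Under the technology $\nu^k$, alternative $m$ has level $i\le k$ with probability $\omega_{j(i)}(m)/K$, and is otherwise a dud.

For a finitely supported vector $\mathbf n=(n_m)$ of nonnegative integers, define
$$C(\mathbf n)=\sum_{m:\,n_m>0}(s+n_m),\qquad \Phi_j(\mathbf n)=\sum_m\omega_j(m)g_{n_m}(p_j),\qquad \bar\Phi=\sup_{\mathbf n}\ \delta^{C(\mathbf n)}\sum_j\Phi_j(\mathbf n).$$

**Lemma 4.** *For every policy $\chi$,*
$$\sum_k\frac{V(\chi,\nu^k)}{v_k}\ \le\ 1+\frac{\eta+\bar\Phi}{1-\eta}+O(1/K),$$
*where the implied constant depends only on $\delta$ and the families.*

**Proof.** Draw types and payoffs from the last technology in the chain. In *run $k$*, apply $\chi$ with all alternatives of level above $k$ replaced by duds. Use the same randomization in all runs, including run $0$. Let $\tau$ be independent, with $\Pr(\tau=t)=\beta\delta^t$. Then $V(\chi,\nu^k)$ is the expected period-$\tau$ payoff in run $k$.

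Let $E_k$ be the event that, in period $\tau$ of run $k$, the DM tries an alternative that has already paid. Let $F_k$ be the event that a level-$k$ alternative pays before $\tau$ in run $k$. An alternative that has never paid has posterior probability at most $\omega_{j(k)}(1)/[K(1-\eta)]$ of being of level $k$. Therefore
$$\frac{V(\chi,\nu^k)}{v_k}\le\frac1{K^2}+\frac{\omega_{j(k)}(1)}{K(1-\eta)}+\Pr(E_k\cap F_k).$$
Outside $F_k$, runs $k$ and $k-1$ agree through the decision in period $\tau$. Hence
$$\Pr(E_k\cap F_k)=\Pr(E_k)-\Pr(E_{k-1})+\Pr(E_{k-1}\cap F_k).$$
The differences $\Pr(E_k)-\Pr(E_{k-1})$ sum to at most one.

Let $\mathbf n^k$ count, for each alternative, its trials before $\tau$ in run $k$, up to and including its first prize. Condition on $\tau$, the randomization, and the types and payoffs of run $k-1$. A dud $m$ of that run has level $k$ with probability at most $\omega_{j(k)}(m)/[K(1-\eta)]$. If it does, it would have paid during its trials with probability $g_{n^{k-1}_m}(p_{j(k)})$. A union bound gives
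$$\Pr(E_{k-1}\cap F_k)\le\frac{\mathbb E\big[\mathbf 1_{E_{k-1}}\Phi_{j(k)}(\mathbf n^{k-1})\big]}{K(1-\eta)}. \tag{13}$$

Let $k_0$ be the last level before the cycle containing $k$, with $k_0=0$ for the first cycle. At most $\tau$ alternatives are tried before $\tau$. So $\Phi_j\le\eta\tau$ in every run. For the same reason, runs $k-1$ and $k_0$ differ before $\tau$ with conditional probability at most $\tau\eta/[K(1-\eta)]$. Replacing run $k-1$ by run $k_0$ in (13) thus changes the right side by $O(1/K^2)$.

It remains to show that $\mathbb E[\mathbf 1_{E_{k_0}}\sum_j\Phi_j(\mathbf n^{k_0})]\le\bar\Phi$. Fix a path of run $k_0$. Call a period *exploiting* if the DM tries an alternative that has already paid. Let $r_t$ be the number of exploiting periods before $t$, and let $\mathbf n_t$ be the trial counts at $t$. Then $t\ge r_t+C(\mathbf n_t)$, so
$$\sum_{t\text{ exploiting}}\beta\delta^t\sum_j\Phi_j(\mathbf n_t)\ \le\ \bar\Phi\sum_{t\text{ exploiting}}\beta\delta^{r_t}\ \le\ \bar\Phi .$$
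Summing over the $K$ cycles proves the lemma. ∎

*The families.* Let $M_j=2^j\lceil L^4\rceil$ for $j=0,\dots,J-1$, where $J$ is the number of such values not exceeding $T/L$. Put $B=\lceil\log_2(L\ln L)\rceil$, so that $J/B\sim\Lambda$. Define
$$p_j=\frac{M_j}{T\ln L},\qquad \pi_j=\frac1B\Big(1-\frac1{DB}\Big)^j,\qquad \omega_j(m)=\frac{L\pi_j}{Tp_j}\times\begin{cases}1,&m\le M_j,\\ 1/D,&m>M_j.\end{cases}$$
If $s>0$, add a *fast* family with success probability one and constant profile $Ls/T$.

Extending the formula for $\pi_j$ to all $j\ge0$, we have
$$\frac1D\sum_{j<i}\pi_j+B\pi_i=1\quad(i\ge0),\qquad \sum_{j<J}\pi_j\ge D\big(1-e^{-J/(DB)}\big), \tag{14}$$
where the last expression is $J/B$ if $D=\infty$. The map $x\mapsto D(1-e^{-x/D})$ is increasing, concave, and zero at zero. Hence $\sum_{j<J}\pi_j+s/(s+1)\ge(1-o(1))\Gamma$, uniformly in $D$.

*The technologies belong to $\mathcal C_D$.* For every $\nu^k$ and $m$,
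$$\mathbb E_mp\le L(J+s)/T=o(p_0).$$
Every type other than the dud has $p\ge p_0$, so $\eta=o(1)$. For a quality function $f$ and large $T$, Jensen's inequality gives
$$\mathbb E_m[(1-p)^nf]\le(1-p_0)^n\,\mathbb E_mf\le(1-\mathbb E_mp)^n\,\mathbb E_mf\le\mathbb E_m[(1-p)^n]\;\mathbb E_mf .$$
This is Condition 1(b). Constant prizes satisfy Condition 1(a), and the profiles satisfy the inequalities of Definition 1.

*A bound on $\bar\Phi$.* Consider an alternative $m$ with $n\ge1$ trials. Let $i$ be the number of $j<J$ with $M_j<m$. For $i\le j<J$, we have $M_j\ge2^{j-i}m$ and $\pi_j\le\pi_i$. Since $g_n(p)\le p\min\{n,1/p\}$, the contribution of $m$ to the sum over all families is at most
$$\frac LT\Big[s+\frac nD\sum_{j<i}\pi_j+\pi_i\sum_{r\ge0}\min\Big\{n,\ \frac{T\ln L}{2^rm}\Big\}\Big].$$
In the last sum, the first $B$ terms total at most $Bn$, and the others total at most $2T/(Lm)$. By (14) and $\pi_i\le1/B$, the contribution is at most
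$$\frac LT\Big[s+n+\frac{2T}{BLm}\Big].$$
Write $C=C(\mathbf n)\ge1$. At most $C$ alternatives are tried, so the sum of $1/m$ over them is at most $1+\ln C\le L+C/T$. Using $\delta^C\le e^{-C/T}$, we obtain
$$\bar\Phi\le L\big(1/e+O(1/B)\big). \tag{15}$$

*The benchmark.* Suppose level $k$ belongs to family $j<J$. A DM who knows $\nu^k$ can find $M_j$ alternatives and try them in rotation. When she sees the prize of level $k$, she stays with that alternative forever.

Fix $\delta$ and let $K\to\infty$. The probability that she first sees this prize at a given trial of round $r\ge0$ is asymptotic to $\omega_j(1)p_j(1-p_j)^r/K$. By Fatou's lemma, $KV^*(\nu^k)/v_k$ is at least $b_j$ minus an error that vanishes as $K\to\infty$, uniformly over the levels of the family, where
$$b_j=\omega_j(1)M_jp_j\sum_{r\ge0}(1-p_j)^r\delta^{(s+r+1)M_j}\ \ge\ \omega_j(1)\frac{M_jp_j\,\delta^{(s+1)M_j}}{p_j+\beta M_j}\ =\ L\pi_j\,\frac{\delta^{(s+1)M_j}}{1+1/\ln L}.$$
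Since $M_j\le T/L$, we have $b_j\ge(1-o(1))L\pi_j$ as $\delta\to1$, uniformly in $j$.

For the fast family, she tries each new alternative once. The corresponding quantity is
$$\frac{Ls}T\sum_{m\ge1}\delta^{m(s+1)}\ \ge\ \delta^{s+1}\,\frac{Ls}{s+1}.$$

*Conclusion.* Suppose a policy guarantees a fraction $\rho\ge0$ on $\mathcal C_D$. Apply Lemma 4 and let $K\to\infty$. By (14) and (15),
$$\rho\,(1-o(1))\,L\Gamma\ \le\ 1+\frac{\eta+\bar\Phi}{1-\eta}\ \le\ (1+o(1))\,\frac Le .$$
All error terms are uniform in $D$. This proves part (ii) and completes the proof of Theorem 1. ∎

**Proof of the upper bound in Proposition 1.** Restrict attention to technologies that bring one alternative with a constant nonnegative payoff per search. Any policy of Section 2 can be imitated in the model of Section 3 with $s=0$. Replace each search period by an instantaneous search and one trial, which reveals the constant and can only add to the payoff.

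Apply Lemma 4 with a single family, with $p=1$ and constant profile $\eta=T^{-1/2}$. Then $\bar\Phi\le\sup_Nη N\delta^N\le\eta T/e$. In the model of Section 2, searching until level $k$ appears and then staying with it earns
$$v_k\,\frac{\delta\eta/K}{\beta+\delta\eta/K}.$$
Letting $K\to\infty$, any guarantee $\rho$ satisfies
$$\rho\,\delta\eta T\le1+\frac{\eta+\eta T/e}{1-\eta}.$$
Since $\eta\to0$ and $\eta T\to\infty$, we obtain $\rho\le1/e+o(1)$.

If the DM also has an initial constant option $x_0>0$, scale the prizes so that $v_1\ge K^2x_0$, and treat periods spent on that option as idle. This changes the sum in Lemma 4 by at most $1/K$. ∎

**Proof of Theorem 2.** All technologies below are deterministic and improving, and they satisfy Condition 1.

Suppose first that $s=0$. Let the first $M$ alternatives be duds, and let all later ones pay one with certainty. The benchmark earns one. Until the DM tries an alternative numbered above $M$, she behaves as she would if all alternatives were duds. Under that behavior, the first time at which she does so tends to infinity almost surely as $M\to\infty$. Her payoff therefore tends to zero.

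Suppose next that $s\ge1$. Divide the alternatives into consecutive blocks of size $M$, and let $d_k=\delta^{s((k-1)M+1)}$. Choose positive numbers $a_k$ with $a_{k-1}\le\delta^{sM}d_ka_k$, and set $a_0=0$. Under $\nu^k$, every alternative in block $i$ pays $a_{\min\{i,k\}}$ with certainty. Under $\nu^\infty$, it pays $a_i$. Searching directly for block $k$ shows that $d_ka_k\le V^*(\nu^k)\le a_k$.

Fix a policy and run it under $\nu^\infty$. Give a trial the weight $\beta\delta^r$ if exactly $r$ trials precede it. Let $x_k$ be the expected weight of the trials made while the most recently found alternative lies in block $k$. Then $\sum_kx_k\le1$.

The histories under $\nu^k$ and $\nu^\infty$ agree until alternative $kM+1$ is found, which takes at least $s(kM+1)$ periods. Splitting the payoff according to whether the most recently found alternative lies before, in, or after block $k$ gives
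$$V(\chi,\nu^k)\le a_{k-1}+d_ka_kx_k+d_ka_k\delta^{sM}\le\big(x_k+2\delta^{sM}\big)V^*(\nu^k).$$
Since $\inf_kx_k=0$ and $M$ is arbitrary, the guarantee is zero. ∎
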